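# The Worst-case Strength of $\mathcal N$-inequalities for the Weighted 2-class Single-group Classification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two classes of distinct points in $\mathbb R^d$ with nonnegative weights, the weighted 2-class single-group classification problem asks for a linearly separable subset of maximum weight. Corrêa, Blaum, Marenco, Koch, and Mydlarz introduced the $\mathcal N$-inequalities for the associated polytope. We prove that the relaxation given by all these inequalities has worst-case ratio $2-(2+o(1))\ln\ln d/\ln d$ as $d\to\infty$. The ratio thus tends to 2, the guarantee obtained with no inequalities at all. We also determine how much is gained by adding every valid inequality with integer coefficients of absolute value at most $W$. If $W=d^{o(1)}$, the ratio still tends to 2, and we find its second-order term. If $W=d^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, it tends to $2-1/\lceil 1/\alpha\rceil$.

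*Keywords:* classification, integer programming, polyhedral combinatorics, integrality gap

## 1 Introduction

When two classes of samples cannot be separated by a hyperplane, a linear classifier can be obtained by discarding some samples as outliers. Cutting plane methods for choosing the outliers rely on families of valid inequalities. In this work we ask how good a bound these families can give, even if they are separated exactly.

An *instance* $\mathcal I=(\mathcal X,B,R)$ consists of a set $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_m\}$ of distinct points of $\mathbb R^d$ and a partition of $[m]$ into classes $B$ and $R$. A set $U\subseteq[m]$ is *separable* if the points indexed by $U\cap B$ and by $U\cap R$ have disjoint convex hulls. We write $P_{\mathcal I}$ for the convex hull of the incidence vectors of separable sets. Given weights $w\ge 0$, the problem is to maximize $w\cdot z$ over $P_{\mathcal I}$. Each class is separable on its own, so the total weight is at most twice the optimum.

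Corrêa, Delle Donne, and Marenco [8] studied the facets of a mixed integer model for a version with several groups per class. Corrêa, Blaum, Marenco, Koch, and Mydlarz [7] introduced the $\mathcal N$-inequalities for $P_{\mathcal I}$, which generalize inequalities of [8], and gave sufficient conditions for them to define facets. The polytope $P_{\mathcal I}$ is also a feasible subsystem polytope in the sense of Amaldi, Pfetsch, and Trotter [1], who studied rank facets. These works do not determine how closely the inequalities approximate the polytope, and we know of no later work that does. We measure this by the worst-case ratio over nonnegative objectives, as in Goemans [11].

Two other lines of work are close to ours. Faenza and Sanità [10] showed that integer coefficients of size $O(m/\varepsilon)$ suffice to approximate any down-monotone polytope in $\mathbb R^m$ within relative error $\varepsilon$. Our bounds depend on $d$ instead of $m$, and they concern coefficients too small for such an approximation. In graphs and hypergraphs, the weakness of 0/1 coefficients appears as a gap between the Hall ratio and the fractional chromatic number [3,4,9,12]. From that literature we borrow the use of layers of equal weight and rapidly growing size. Here the layers must be realized in a prescribed dimension, and they must also withstand the $\mathcal N$-inequalities, whose coefficients are not bounded.

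We show that the worst-case ratio of the $\mathcal N$-inequalities is $2-(2+o(1))\ln\ln d/\ln d$. The same formula holds for the rank inequalities alone. Moreover, no further family of inequalities with integer coefficients of size $d^{o(1)}$ can keep the ratio away from 2. The weights are essential, since for unit weights a single $\mathcal N$-inequality already gives the optimal value.

Section 2 defines the relaxations and states the results. Section 3 constructs the instances for the lower bound, and Section 4 proves the matching upper bound. Section 5 treats the minimization of the cost of the outliers, and Section 6 closes with open questions.

## 2 Relaxations and worst-case ratios

A *cover* of $U\subseteq[m]$ is a set $N\subseteq U$ such that $U\setminus N$ is separable. An *$\mathcal N$-set* of $U$ is an inclusionwise minimal cover. Let $\nu_U(i)$ be the least size of an $\mathcal N$-set of $U$ containing $i$, or $\infty$ if there is none. For inseparable $U$, the *$\mathcal N$-inequality* of [7] is

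$$\sum_{i\in U}\frac{1-z_i}{\nu_U(i)}\ \ge\ 1. \tag{1}$$

It is valid because every cover contains a nonempty $\mathcal N$-set $N$, and $\nu_U(i)\le|N|$ for $i\in N$. (The text of [7] speaks of sets of minimum cardinality, but its formula for $\nu$ and its examples with unequal coefficients require inclusionwise minimality.)

For $c\ge0$, write $c(N)=\sum_{i\in N}c_i$, and let $\tau_c(U)$ be the least value of $c(N)$ over the covers $N$ of $U$. For an integer $W\ge1$, consider the valid inequalities

$$\sum_{i\in U}c_i(1-z_i)\ \ge\ \tau_c(U),\qquad U\subseteq[m],\quad c\in\{0,\dots,W\}^U. \tag{2}$$

Since $P_{\mathcal I}$ is down-monotone, negative coefficients in a valid inequality $a\cdot z\le b$ can be replaced by zeros. Hence, on $[0,1]^m$, the family (2) implies every valid inequality with $a\in\{-W,\dots,W\}^m$, whatever its right-hand side.

Let $Q^W_{\mathcal I}$ be the set of points of $[0,1]^m$ that satisfy all inequalities (1) and (2). For $W=1$, the inequalities (2) are the *rank inequalities*. They follow from (1), because $\nu_U(i)$ is at least the size of a smallest cover of $U$. Thus $Q^1_{\mathcal I}$ is exactly the relaxation given by the $\mathcal N$-inequalities. Define

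$$\gamma(d,W)=\sup\ \frac{\max\{w\cdot z: z\in Q^W_{\mathcal I}\}}{\max\{w\cdot z: z\in P_{\mathcal I}\}},$$

where the supremum ranges over all instances in $\mathbb R^d$ and all nonzero $w\ge0$. This quantity lies in $[1,2]$ and is nondecreasing in $d$.

**Theorem 2.1** *Let $d\to\infty$, and let $W=W(d)$ be a positive integer.*

(i) *If $W=d^{o(1)}$, then*
$$\gamma(d,W)=2-(1+o(1))\,\frac{\ln W+2\ln\ln d}{\ln d}.$$

(ii) *If $W=d^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb Z$, then $\gamma(d,W)\to 2-1/\lceil1/\alpha\rceil$.*

The theorem follows from two bounds that hold in finite dimension.

**Theorem 2.2** *Let $L,h\ge2$ and $W\ge1$ be integers. If $d\ge(2hL)^{20}(12h^3L^2W)^{L-1}$, then*
$$\gamma(d,W)\ \ge\ 2-\frac1L\Big(1+\frac{12}{h}\Big).$$

**Theorem 2.3** *There is an absolute constant $C$ such that, for all positive integers $d$, $W$, and $L$,*
$$\gamma(d,W)\ \le\ 2-\frac1L\left(1-C\ln(2L)\sqrt{\frac{(d+1)^{1/L}}{L^2W}}\right).$$
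*The bound remains true if the inequalities* (1) *are omitted from the relaxation.*

**Proof of Theorem 2.1.** For (i), put $M=W\ln^2d$ and $\Lambda=\ln d/\ln M$. Both tend to infinity, and $\Lambda^2W=M/\ln^2M$. Fix $\varepsilon\in(0,1)$ and $h\ge2$.

First take $L=\lfloor(1-\varepsilon)\Lambda\rfloor$. For large $d$ we have $12h^3L^2W\le M$, so the dimension required in Theorem 2.2 is at most $(2h\ln d)^{20}d^{1-\varepsilon}\le d$. Hence $2-\gamma(d,W)\le(1+12/h)/L$.

Next take $L=\lceil(1+\varepsilon)\Lambda\rceil$. For large $d$ we have $(d+1)^{1/L}\le2M^{1/(1+\varepsilon)}$, $L^2W\ge M/\ln^2M$, and $2L\le M$. Theorem 2.3 then gives $2-\gamma(d,W)\ge(1-o(1))/L$. As $\varepsilon$ and $h$ are arbitrary, $2-\gamma(d,W)=(1+o(1))/\Lambda$.

For (ii), take $L=\lceil1/\alpha\rceil$, so that $\alpha(L-1)<1<\alpha L$. By the first inequality, Theorem 2.2 applies for each fixed $h$ and large $d$. By the second, the square root in Theorem 2.3 tends to zero. $\square$

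By the last sentence of Theorem 2.3, Theorem 2.1 also holds for the relaxation given by (2) alone.

The remaining proofs use homogeneous coordinates. Put $\mathbf v_i=(\mathbf x_i,1)$ for $i\in B$ and $\mathbf v_i=-(\mathbf x_i,1)$ for $i\in R$. By Gordan's theorem, the following are equivalent:

- $U$ is separable;
- no nontrivial nonnegative combination of the vectors $\mathbf v_i$, $i\in U$, is zero;
- some linear form is positive on all these vectors.

Any two of the vectors are linearly independent, as the points are distinct. Conversely, every finite family of pairwise linearly independent vectors of $\mathbb R^{d+1}$ defines an instance in $\mathbb R^d$. It suffices to take as last coordinate a form that vanishes on none of them, and to scale them by positive factors.

## 3 Constructing the instances

In this section we prove Theorem 2.2. The instance consists of $L$ layers, and each layer but the first is divided into groups. A separable set gains appreciably more than half of a group only if it imposes certain equations, and the equations of only about one layer's worth of groups can hold together. On the other hand, the layers grow so quickly that every inseparable set has relatively small covers. The equations are arranged so that many of its points also lie in small $\mathcal N$-sets.

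### 3.1 A system of linear inequalities

Let $t$ be the power of two with $hL\le t<2hL$, so that $t\ge4$. Set
$$r=ht^2,\qquad q=hr,\qquad k=q+r,\qquad \kappa=t^5+1,$$
$$\beta=3ht^2W,\qquad e_j=Wt^{18}\beta^{j-1}\quad(1\le j\le L-1).$$

Each layer $j\in\{1,\dots,L-1\}$ has $q$ *groups*, so there are $(L-1)h^2t^2\le t^4$ groups in all. Let $\mathbb F$ be the field with $t$ elements, and give the groups distinct labels in $\mathbb F^4$. Let $\Phi$ be the set of the $t^5$ affine maps $\mathbb F^4\to\mathbb F$, and write $\phi(G)$ for the value of $\phi$ at the label of $G$. For a uniformly random $\phi\in\Phi$, these values are uniform and pairwise independent. Also assign distinct real numbers $s_G$ to the groups.

The *shared variables* are the $k$ nonleading coefficients of a monic real polynomial $\pi$ of degree $k$, together with real variables $u_{\phi,a}$ for $\phi\in\Phi$ and $a\in\mathbb F$. With a group $G$ we associate the $\kappa$ equations
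$$\pi(s_G)=0,\qquad u_{\phi,\phi(G)}=0\quad(\phi\in\Phi). \tag{3}$$

A group $G$ in layer $j$ also has $e_j$ *private variables*. Let $p_G$ be the polynomial of degree less than $e_j+\kappa$ whose $e_j$ lowest coefficients are these private variables, and whose other $\kappa$ coefficients are the left-hand sides of (3), in a fixed order. Our system is
$$(-1)^s\,p_G(s)\ge0\qquad(G\text{ in layer }j,\ \ s=1,\dots,te_j), \tag{4}$$
$$\sum_{a\in\mathbb F}u_{\phi,a}-1\ge0\qquad(\phi\in\Phi). \tag{5}$$

We identify $G$ with the set of its $te_j$ inequalities (4), indexed by $s$. We identify $\Phi$ with the inequalities (5), which form layer $0$. Since $4q\le t^4$, the number of variables is
$$d'=k+t^6+q\sum_je_j\ \le\ 4qe_{L-1}\ \le\ t^{22}W\beta^{L-2}\ \le\ t^{20}\beta^{L-1}\ \le\ d .$$

The analysis of a group is the classical count of sign alternations of a polynomial. List a subset $X$ of a group $G$ of layer $j$ by increasing $s$, and cut the list into maximal blocks of equal parity, called *runs*. We call $X$ *free* if it has at most $e_j$ runs, *rigid* if it has more than $e_j+\kappa$ runs, and *intermediate* otherwise.

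**Lemma 3.1** *Let $X$ be a subset of a group $G$ of layer $j$.*

(a) *If $X$ is free, then for any values of the shared variables, the private variables of $G$ can be chosen to satisfy $X$.*

(b) *If $X$ is rigid and the numbers $(-1)^sp_G(s)$, $s\in X$, are all nonnegative or all nonpositive, then $p_G\equiv0$. In particular,* (3) *holds.*

(c) *If $X$ is not rigid, then $|X|\le(1/2+1/t)|G|$.*

(d) *If $X$ is intermediate, it has $t^{12}$ disjoint subsets, each of size at most $2t\kappa$, such that removing any one of them leaves a free set.*

**Proof.** (a) Placing one root between each two consecutive runs gives a polynomial of degree less than $e_j$ with sign $(-1)^s$ at every $s\in X$. Use a large positive multiple of it as the private part of $p_G$.

(b) Choose $e_j+\kappa+1$ elements of $X$ with alternating parities. The divided difference of $p_G$ at these points is zero. It is a combination of the values of $p_G$ with nonzero coefficients of alternating signs, so its terms are all nonnegative or all nonpositive. Thus all these values vanish, and $p_G\equiv0$.

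(c) Between two consecutive elements of a run lies an element of $G\setminus X$. Hence $|G|-|X|\ge|X|-(e_j+\kappa)$. Now use $\kappa\le e_j=|G|/t$.

(d) At most $e_j/2$ runs have more than $2t$ elements. So at least $e_j/2\ge t^{12}\kappa$ runs have at most $2t$ elements. Take these runs $\kappa$ at a time. Removing $\kappa$ runs leaves at most $e_j$ runs. $\square$

We call the subsets in (d) the *trimming sets* of $X$.

### 3.2 Separable sets and their weights

Write the system (4)–(5) as $a_i(\mathbf y)\ge0$, $i\in[m]$, where each $a_i$ is a nonconstant affine function on $\mathbb R^{d'}$. Let $\mathbf v_i\in\mathbb R^{d'+1}$ be the coefficient vector of $a_i+\eta_i$, with the constant term last. By Farkas' lemma, we may take the numbers $\eta_i>0$ so small that every unsolvable subsystem remains unsolvable after this shift. Choosing them generically makes the vectors pairwise linearly independent. They define our instance $\mathcal I$.

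If the subsystem $U$ has a solution $\mathbf y$, then the form with coefficients $(\mathbf y,1)$ shows that $U$ is separable. Conversely, suppose that a form $(\mathbf y,y_0)$ is positive on the vectors of $U$. After perturbing and scaling, we may assume $y_0=\pm1$. If $y_0=1$, the subsystem $U$ is solvable. If $y_0=-1$, then $a_i(-\mathbf y)<0$ for all $i\in U$, and Lemma 3.1(b) shows that no set $U\cap G$ is rigid.

Let $\operatorname{rig}(U)$ be the set of groups $G$ for which $U\cap G$ is rigid. We say that $U$ *blocks* $\phi\in\Phi$ if $\phi$ takes all $t$ values on $\operatorname{rig}(U)$.

**Lemma 3.2** *If $U$ is separable, then $|\operatorname{rig}(U)|\le k$ and $U$ blocks no element of $U\cap\Phi$. The converse holds if no set $U\cap G$ is intermediate.*

**Proof.** Let $U$ be separable. We may assume $\operatorname{rig}(U)\neq\emptyset$, and then the subsystem $U$ has a solution. By Lemma 3.1(b), this solution satisfies (3) for every $G\in\operatorname{rig}(U)$. As $\pi$ has at most $k$ roots, $|\operatorname{rig}(U)|\le k$. If $\phi$ is blocked, then $u_{\phi,a}=0$ for all $a$, so (5) fails and $\phi\notin U$.

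For the converse, choose $\pi$ to vanish at $s_G$ for all $G\in\operatorname{rig}(U)$. Set $u_{\phi,a}=0$ if $\phi$ takes the value $a$ on $\operatorname{rig}(U)$, and $u_{\phi,a}=1$ otherwise. This satisfies $U\cap\Phi$. For $G\in\operatorname{rig}(U)$, set the private variables to zero, so that $p_G\equiv0$. For the other groups, apply Lemma 3.1(a). $\square$

We define $w$ by spreading weight $1$ uniformly over $\Phi$ and weight $2$ uniformly over each other layer. The total weight is $2L-1$, and every group has weight $2/q$.

**Lemma 3.3** *Every separable set $U$ has weight at most $L+4/h$.*

**Proof.** Let $b=|\operatorname{rig}(U)|$. Lemma 3.1(c) and $t\ge hL$ give
$$w(U)\le 2(L-1)\Big(\frac12+\frac1t\Big)+\frac bq+w(U\cap\Phi)\le L-1+\frac2h+\frac bq+w(U\cap\Phi).$$
If $b<r$, the last two terms add up to at most $1+1/h$.

Otherwise $r\le b\le k$, and $b/q\le1+1/h$. Fix $a\in\mathbb F$ and choose $\phi$ at random. The number of groups in $\operatorname{rig}(U)$ with $\phi(G)=a$ has mean $b/t$ and variance at most $b/t$. By Chebyshev's inequality, it is zero with probability at most $t/b$. Hence $\phi$ is unblocked with probability at most $t^2/r=1/h$, and Lemma 3.2 gives $w(U\cap\Phi)\le1/h$. $\square$

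### 3.3 Checking the inequalities

We show that the point $\bar z$ with all coordinates equal to $1-2/t$ belongs to $Q^W_{\mathcal I}$. The following lemma, which holds in any instance, bounds the coefficients of (1) from below.

**Lemma 3.4** *Let $D\subseteq Y\subseteq U$ with $Y$ inseparable, and let $n\ge1$. Suppose that $(Y\setminus D)\cup X$ is separable for every $X\subseteq D$ with $|X|\le n$. Then*
$$\sum_{i\in D}\frac1{\nu_U(i)}\ \ge\ \frac{n}{n+|U\setminus Y|}.$$

**Proof.** Let $X$ be the union of the $\mathcal N$-sets of $Y$ that are contained in $D$. If $(Y\setminus D)\cup X$ were separable, then $D\setminus X$ would contain a nonempty $\mathcal N$-set of $Y$, contrary to the definition of $X$. So $|X|>n$.

Each $i\in X$ lies in an $\mathcal N$-set $N\subseteq X$ of $Y$. Extend $Y\setminus N$ to a maximal separable subset of $U$. This adds no element of $N$, so the complement in $U$ is an $\mathcal N$-set containing $i$, of size at most $|X|+|U\setminus Y|$. Summing over $i\in X$ proves the bound. $\square$

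**Lemma 3.5** *Every inseparable set $U$ satisfies $\sum_{i\in U}1/\nu_U(i)\ge t/2$ and has a cover of size at most $|U|/(tW)$.*

**Proof.** Let $Z$ consist of $U\cap\Phi$ and one trimming set from each intermediate set $U\cap G$. For every choice of the trimming sets,
$$|Z|\le t^5+t^4\cdot2t\kappa<t^{11}.$$
The set $U\setminus Z$ has no intermediate part, and $\operatorname{rig}(U\setminus Z)=\operatorname{rig}(U)$. We distinguish three cases. In each of them, separability is decided by Lemma 3.2.

*Case 1: $|\operatorname{rig}(U)|>k$.* List $\operatorname{rig}(U)$ as $G_1,G_2,\dots$ by nonincreasing layer, and let $j$ be the layer of $G_{k+1}$. A layer has only $q=k-r$ groups, so $G_1,\dots,G_r$ lie in layers above $j$. Let $Z'$ consist of $Z$ and all elements of $U$ in layers $1,\dots,j$. Then $Z'$ is a cover of $U$, and
$$|Z'|\le t^{11}+qt(e_1+\dots+e_j)\le3qte_j .$$
The second assertion follows from $|U|\ge re_{j+1}=3qt^2We_j\ge tW|Z'|$.

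For the first assertion, let $Y=(U\setminus Z')\cup\bigcup_{l\le k+1}(U\cap G_l)$. This set misses $\Phi$, has no intermediate part, and has exactly $k+1$ rigid parts. It is therefore inseparable, and it becomes separable if one rigid part is replaced by a free set. For each $l\le r$, Lemma 3.4 thus applies with $D=U\cap G_l$ and $n=e_{j+1}=\beta e_j$. These sets $D$ are disjoint and $U\setminus Y\subseteq Z'$, so
$$\sum_{i\in U}\frac1{\nu_U(i)}\ge\frac{r\beta}{\beta+3qt}=\Big(\frac1r+\frac1{tW}\Big)^{-1}\ge\frac t2 .$$

*Case 2: $|\operatorname{rig}(U)|\le k$ and $U$ blocks some $\phi\in U\cap\Phi$.* Here $Z$ is a cover, and $|U|>e_1\ge tW|Z|$. The set $Y=(U\setminus Z)\cup\{\phi\}$ is inseparable. For $a\in\mathbb F$, let $D_a$ be the union of the rigid sets $U\cap G$ with $\phi(G)=a$. If at most $e_1$ elements of $D_a$ are kept in $Y$, all these parts become free and $\phi$ is no longer blocked. Lemma 3.4 therefore applies to each of the $t$ disjoint sets $D_a$ with $n=e_1$, and
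$$\sum_{i\in U}\frac1{\nu_U(i)}\ge\frac{te_1}{e_1+t^{11}}\ge\frac t2 .$$

*Case 3: $|\operatorname{rig}(U)|\le k$ and $U$ blocks no element of $U\cap\Phi$.* Some part of $U$ is intermediate, since $U$ is inseparable. Again $Z$ is a cover, and $|U|>e_1\ge tW|Z|$.

Suppose that every intermediate part had a trimming set all of whose elements satisfy $\nu_U(i)>t^{11}$. The union of these trimming sets would be a cover of size less than $t^{11}$. It would contain a nonempty $\mathcal N$-set, which is a contradiction. Hence, in some intermediate part, each of the $t^{12}$ disjoint trimming sets contains an element with $\nu_U(i)\le t^{11}$. These elements contribute at least $t$ to the sum. $\square$

**Proof of Theorem 2.2.** By the first assertion of Lemma 3.5, $\bar z$ satisfies (1). To check (2), we may drop the indices with $c_i=0$ and assume that $U$ is inseparable. The second assertion then gives $\tau_c(U)\le|U|/t\le c(U)/t$, so (2) holds at $\bar z$. Thus $\bar z\in Q^W_{\mathcal I}$, and Lemma 3.3 yields
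$$\gamma(d,W)\ge\frac{(2L-1)(1-2/t)}{L+4/h}\ge\Big(2-\frac1L\Big)\Big(1-\frac6{hL}\Big)\ge2-\frac1L-\frac{12}{hL}.\qquad\square$$

## 4 Bounding the ratio from above

We now prove Theorem 2.3. We cut an arbitrary instance into $L$ layers along a chain of subspaces, and we apply (2) to a rounding of the weights within each layer.

Fix an instance in $\mathbb R^d$, weights $w$, and a point $z\in[0,1]^m$ satisfying (2). After deleting points of weight zero and scaling, we may assume $w>0$ and $w([m])=1$. Write the optimum over $P_{\mathcal I}$ as $(1+\Delta)/2$, where $0\le\Delta\le1$.

### 4.1 Flats and independent sets

A *flat* is the set of all indices whose vectors lie in a given linear subspace of $\mathbb R^{d+1}$. For $A\subseteq[m]$ and a linear form $f$, put
$$\sigma_A(f)=\sum_{i\in A}w_i\operatorname{sgn}f(\mathbf v_i).$$
A form is *generic* if it vanishes on no $\mathbf v_i$.

**Lemma 4.1** *For every flat $F$ and every linear form $f$, we have $|\sigma_F(f)|\le\Delta$.*

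**Proof.** Every generic form $f'$ satisfies $\sigma_{[m]}(f')\le\Delta$, since the indices where it is positive form a separable set. Choose a form $g$ with $g(\mathbf v_i)=0$ exactly for $i\in F$, and a generic form $g'$. For large $\theta$, the four forms $\pm\theta g+f\pm g'/\theta$ are generic, and the average of $\sigma_{[m]}$ over them is $\sigma_F(f)$. So $\sigma_F(f)\le\Delta$, and the same applies to $-f$. $\square$

We use Markov's inequality for polynomials [5, Section 5.1]: a real polynomial $\psi$ of degree at most $K$ satisfies $\max|\psi'|\le(2K^2/\ell)\max|\psi|$ on any interval of length $\ell$. The idea of isolating a linear term through extremal properties of polynomials is used for constraint satisfaction problems in [2].

**Lemma 4.2** *If the vectors indexed by $J$ are linearly independent, then $w(J)\le4K^2(\Delta+2^{-K})$ for every integer $K\ge1$.*

**Proof.** Fix a form $f$ that is positive on these vectors. Keep each element of $J$ independently with probability $p$, and let $F$ be the flat spanned by the kept vectors. For $\mathbf v_i$ in the span of $J$, let $s_i$ be the number of its nonzero coordinates in this basis. Summing over these indices $i$, we have
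$$\mathbb E\,\sigma_F(f)=\sum_i w_i\operatorname{sgn}f(\mathbf v_i)\,p^{s_i}.$$
The vectors are pairwise linearly independent, so $s_i=1$ exactly for $i\in J$. The coefficient of $p$ is therefore $w(J)$.

Let $\psi(p)$ be the sum of the terms of degree at most $K$. On $[0,1/2]$ the omitted terms total at most $2^{-K}$ in absolute value, so Lemma 4.1 gives $|\psi|\le\Delta+2^{-K}$ there. Markov's inequality applied to $\psi'(0)=w(J)$ completes the proof. $\square$

### 4.2 Rounding the weights

We need a standard consequence of Dudley's entropy bound [6, Section 3]. There is an absolute constant $C_0$ such that, for every nonempty family $\mathcal F$ of subsets of a finite set $I$ with VC-dimension at most $n$, and for independent uniform signs $\epsilon_i$,
$$\mathbb E\max_{N\in\mathcal F}\sum_{i\in N}\epsilon_i\le C_0\sqrt{n|I|}. \tag{6}$$

**Lemma 4.3** *Let $A\ne\emptyset$. Suppose that the vectors indexed by $A$ span a space of dimension at most $n$, and that $w_i\le\omega$ for $i\in A$. Then, for every integer $L\ge1$,*
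$$L\sum_{i\in A}w_i(1-z_i)\ \ge\ \tau_w(A)-C_0\sqrt{\frac{2n\omega\,w(A)}{LW}}.$$

**Proof.** Let $\lambda=LW/\omega$. For $i\in A$, round $\lambda w_i$ up or down independently to an integer $c_i$ with $\mathbb Ec_i=\lambda w_i$. Then $0\le c_i\le LW$, so $c'_i=\min\{c_i,W\}$ satisfies $c_i/L\le c'_i\le c_i$. Inequality (2) for $c'$ gives
$$L\sum_{i\in A}c_i(1-z_i)\ge L\,\tau_{c'}(A)\ge\tau_c(A). \tag{7}$$

Let $\mathcal F$ consist of the sets $\{i\in A:f(\mathbf v_i)\le0\}$, where $f$ is a linear form. Its VC-dimension is at most $n$. Its members are covers of $A$, and every cover contains one of them. Hence
$$\tau_c(A)\ge\lambda\tau_w(A)-\max_{N\in\mathcal F}\big(\lambda w(N)-c(N)\big).$$

Let $\tilde c$ be an independent copy of $c$, and let $I=\{i\in A:\tilde c_i\ne c_i\}$. Then $\mathbb E|I|\le2\lambda w(A)$. Given $I$, the differences $\tilde c_i-c_i$ for $i\in I$ are independent uniform signs. Jensen's inequality and (6) show that
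$$\mathbb E\max_{N\in\mathcal F}\big(\lambda w(N)-c(N)\big)\le\mathbb E\max_{N\in\mathcal F}\big(\tilde c(N)-c(N)\big)\le C_0\sqrt{2n\lambda w(A)}.$$
Take expectations in (7) and divide by $\lambda$. $\square$

**Proof of Theorem 2.3.** Put $\delta=1-w\cdot z\ge0$. The ratio to be bounded is
$$\rho=\frac{2(1-\delta)}{1+\Delta}=2-\frac{2(\delta+\Delta)}{1+\Delta}. \tag{8}$$
If $\Delta\ge1/L$, then $\rho\le2-\Delta\le2-1/L$ and we are done. So assume $\Delta<1/L$.

Build an ordered basis $J$ of the span of all the vectors greedily, always adding a heaviest index whose vector is outside the current span. Let $\beta=\lceil(d+1)^{1/L}\rceil\ge2$. Put $F_0=\emptyset$, and for $1\le j\le L$ let $F_j$ be the flat spanned by the first $\min\{\beta^j,|J|\}$ elements of $J$. The sets $A_j=F_j\setminus F_{j-1}$ partition $[m]$. Let $\omega_j$ be the largest weight in $A_j$, or $0$ if $A_j$ is empty.

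We have $\omega_1\le w(J)$. If $j\ge2$ and $A_j\ne\emptyset$, then $J\cap A_{j-1}$ has at least $\beta^{j-1}/2$ elements. By the greedy choice, each of them has weight at least $\omega_j$, so $\beta^j\omega_j\le2\beta\,w(J\cap A_{j-1})$. Consequently,
$$\sum_{j=1}^L\beta^j\omega_j\le3\beta\,w(J). \tag{9}$$

A heaviest separable subset of $A_j$ is cut out by a generic form $f$. For this form,
$$w(A_j)-2\tau_w(A_j)=\sigma_{F_j}(f)-\sigma_{F_{j-1}}(f).$$
By Lemma 4.1, this is at most $2\Delta$, and it is at most $\Delta$ when $j=1$. Therefore
$$2\sum_{j=1}^L\tau_w(A_j)\ge1-(2L-1)\Delta. \tag{10}$$

Apply Lemma 4.3 to each nonempty $A_j$, with $n=\beta^j$ and $\omega=\omega_j$, and add the results. The Cauchy–Schwarz inequality, (9), and (10) give
$$2L\delta\ge1-(2L-1)\Delta-\eta,\qquad\text{where}\quad\eta=2C_0\sqrt{\frac{6\beta\,w(J)}{LW}}.$$
Thus $2L(\delta+\Delta)\ge1+\Delta-\eta\ge(1-\eta)(1+\Delta)$, and (8) yields $\rho\le2-(1-\eta)/L$.

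Finally, Lemma 4.2 with $K=\lceil\log_2(2L)\rceil$ gives $w(J)\le6K^2/L$. Since $\beta\le2(d+1)^{1/L}$, we obtain $\eta\le17C_0K\sqrt{(d+1)^{1/L}/(L^2W)}$, as required. $\square$

## 5 Minimizing the cost of the outliers

One may instead minimize $\sum_iw_i(1-z_i)$ and ask by what factor the optimum exceeds the bound from $Q^1_{\mathcal I}$. This factor is at most $d+2$, by the usual threshold rounding. Indeed, a minimal inseparable set has at most $d+2$ elements by Carathéodory's theorem, so the indices with $1-z_i\ge1/(d+2)$ form a cover. This argument uses only the basic constraints $\sum_{i\in U}(1-z_i)\ge1$ of [7]. The $\mathcal N$-inequalities cannot improve its order of magnitude, even when the cost of a point depends only on its class.

**Proposition 5.1** *Let $d=2k-1$ with $k\ge2$. There is an instance with $2d+1$ points in $\mathbb R^d$, with cost $1$ on $B$ and cost $k$ on $R$, whose minimum outlier cost exceeds the bound from $Q^1_{\mathcal I}$ by a factor greater than $(d+1)/8$.*

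**Proof.** Let $\mathbf e_0,\dots,\mathbf e_d$ be a basis of $\mathbb R^{d+1}$, and take the vectors
$$\mathbf b_i=-\mathbf e_i,\qquad\mathbf r_i=\mathbf e_0-\mathbf e_i\quad(1\le i\le d),\qquad\mathbf r_0=\mathbf e_1+\dots+\mathbf e_d-\tfrac d2\,\mathbf e_0 .$$
The form with value $-1$ on $\mathbf e_0$ and $-3/4$ on the other basis vectors is positive on each $\mathbf b_i$ and negative on $\mathbf r_0,\dots,\mathbf r_d$. Using it as the last coordinate puts the former vectors in $B$ and the latter in $R$.

Consider a nontrivial nonnegative dependence, which we may scale so that $\mathbf r_0$ has coefficient $1$. The conditions on it are that the coefficients of $\mathbf b_i$ and $\mathbf r_i$ sum to $1$ for each $i$, and that those of $\mathbf r_1,\dots,\mathbf r_d$ sum to $d/2$. Hence $U$ is inseparable exactly when it contains all of the following:

- the vector $\mathbf r_0$;
- a member of every pair $\{\mathbf b_i,\mathbf r_i\}$;
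- at least $k$ of $\mathbf b_1,\dots,\mathbf b_d$ and at least $k$ of $\mathbf r_1,\dots,\mathbf r_d$.

In particular, every cover of the instance contains a point of $R$ or $k$ points of $B$, and so it costs at least $k$.

Set $z=1-2/k$ on $B$ and $z=1$ on $R$. This point costs $2d/k<4$, and it remains to check (1) for each inseparable $U$. If $U$ contains exactly $k$ of $\mathbf r_1,\dots,\mathbf r_d$, then the $k-1$ vectors $\mathbf b_i$ with $\mathbf r_i\notin U$ have $\nu_U=1$. The left-hand side of (1) is then at least $2(k-1)/k\ge1$. Otherwise, for each $\mathbf b_i\in U$, one of $\{\mathbf b_i\}$ and $\{\mathbf b_i,\mathbf r_i\}$ is an $\mathcal N$-set of $U$. At least $k$ terms of (1) are then at least $1/k$. $\square$

## 6 Concluding remarks

For arbitrary nonnegative weights, the $\mathcal N$-inequalities and the rank inequalities have the same worst-case ratio up to and including the second-order term. To keep this ratio below a fixed constant smaller than 2 in all dimensions, one must add inequalities with integer coefficients of size $d^{\Omega(1)}$. Already two distinct weights make the $\mathcal N$-inequalities lose a factor approaching $3/2$, as the case $L=2$ of our construction shows.

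Our lower bounds need large dimension, and they say nothing about the dimensions $2\le d\le6$ tested in [7]. It would be interesting to find $\gamma(d,1)$ in that range, beginning with the plane. We also leave open the behavior of $\gamma(d,W)$ at the jumps in Theorem 2.1(ii), and the best constant in Proposition 5.1.
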